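# Predictive Modelling Beyond the Nyquist Limit: Sharp Rates for Gaussian Data Aggregated over Designed Convex Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often released as averages over cells much larger than the scale on which the underlying signals vary. The frequency domain guarantees of Bhowmik, Ghosh and Koyejo do not cover this case: at unit bandwidth they need cells of width $L<\pi$. We determine the cost of learning the best point-level linear predictor for all large $L$, when the cells may be designed in advance. The signals are stationary and Gaussian, with bounded spectral density, well-conditioned covariance and a fixed number of features. Cells must belong to a tiling by intervals of length at least $L$ (time), or by convex sets of width at least $L$ and diameter $O(L)$ (space).

For band-limited signals and $n$ cells, the minimax excess risk in time stays bounded away from zero for $n\le e^{(2-\varepsilon)L}$, and has order $e^{2L}/(L^2n)$ for $n\ge L^4e^{2L}$. In every dimension $p\ge2$ it has order $\min\{1,L^4/n\}$. In space we also find the rate under every prescribed bound on the spectral tail. For polynomial tails this rate tends to zero, whereas the worst-case risk of designs in time, and of rectangular grids in space, does not.

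## 1 Introduction

An agency that publishes averages over periods or districts often has to respect a minimum cell size, for reasons of privacy or cost. Its users want relationships that hold at individual times or places. Regressing one average on another can get these relationships wrong, an error known as the ecological fallacy [2].

Bhowmik, Ghosh and Koyejo [1] learn the point-level linear predictor from the low Fourier frequencies of the aggregates. Their Theorem 2 assumes that the spectrum is concentrated below $\omega_0$ and that every aggregation period is shorter than $\pi/\omega_0$. Their Section 5.1 extends the method to $\mathbb R^p$, with the same conclusions but possibly many more sampled frequencies.

We ask how far the restriction on cell size can be relaxed if the agency keeps its cells large and convex but chooses their boundaries well. The restriction can be removed, at a cost that differs sharply between time and space. In time, band-limited signals require exponentially many cells. In space, order $L^4$ cells are necessary and sufficient, and the exponent does not depend on the dimension.

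### 1.1 Contributions

All results concern the Gaussian model and the non-adaptive designs of Section 3, with $L$ above a constant.

1. For $p\ge2$ we find the minimax excess risk up to constants, jointly in the cell size, the number of cells and the spectral tail (Theorem 1). The lower bound covers all tilings by convex cells of comparable size and bounded aspect ratio.
2. For $p=1$ and band-limited signals we prove an exponential lower bound for all schedules of long windows. An explicit estimator matches it for $n\ge L^4e^{2L}$, including the polynomial factor (Theorem 2).
3. The spatial upper bound holds with one realisation and one tiling, up to a term smaller than any power of $1/L$ (Theorem 3). Under polynomial tails, rectangular grids leave a constant worst-case error however they are spaced or rotated (Proposition 4).

### 1.2 Related Work

Irregular point sampling is a classical remedy for aliasing [3]. The closest work in time is by Srivastava and Sengupta [4], who impose a minimum spacing on point samples. They show that general spectra are then unidentifiable, while band-limited spectra can be identifiable. They give no consistent estimator or rate. Theorem 2 gives sharp rates for the corresponding regression problem with window averages, and Proposition 4 adapts their use of compactly supported covariances.

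Recovering point covariances from areal averages is the change-of-support problem of geostatistics [5, 6]. Goovaerts [7] gives a deconvolution procedure for irregular units. We know of no earlier minimax rate for this problem in terms of the cell size.

Estienne, Stéphan and Witczak-Krempa [8] study the volume, boundary and corner terms in the variance of a field's integral. They isolate the corner term as the covariance of two opposite sectors with a common tip, and show that it measures one radial moment of the covariance function. We borrow this configuration and the double boundary integral that they use. Our additions are to separate the two tips at random, which reveals the point-level covariance, and to bound the information in every admissible tiling.

We also use several classical tools: Abel inversion of a rotational average, as in the turning bands method [9]; the Dolph–Chebyshev function of van der Maas [10]; interpolation of entire functions by residues [11]; and Le Cam's method [12].

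## 2 Preliminaries

Write $\widehat h(\theta)=\int h(u)e^{-i\langle\theta,u\rangle}du$. A centred stationary vector field $z$ on $\mathbb R^p$ with spectral density matrix $F$ has covariance

$$R(u)=E[z(v)z(v+u)^\top]=\int e^{i\langle\theta,u\rangle}F(\theta)\,d\theta .$$

For each coordinate, $\operatorname{Var}(\int hz_i)=\int|\widehat h|^2F_{ii}$. We write $Z(A)=\int_Az$ and $\|F\|_\infty=\sup_\theta\|F(\theta)\|$, where $\|\cdot\|$ is the Frobenius norm. Plancherel's theorem gives

$$\operatorname{Var}Z_i(A)\le(2\pi)^p\|F\|_\infty\operatorname{vol}(A).\tag{1}$$

We use Le Cam's method in the following form [12, Chapter 2]. If two laws have Kullback–Leibler divergence at most 1 and parameters $\beta_1,\beta_2$, then every estimator has mean squared error at least $c|\beta_1-\beta_2|^2$ under one of them, for an absolute constant $c>0$.

## 3 Problem Setup

Let $z=(x,y)$ be a centred stationary Gaussian field on $\mathbb R^p$, with features $x\in\mathbb R^d$ and target $y\in\mathbb R$. Put $\Sigma=R(0)$. We choose the unit of length so that $\omega_0=1$.

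For a non-increasing function $\tau:[1,\infty)\to[0,\infty)$, the class $\mathcal F(\tau)$ consists of the fields satisfying

$$F(\theta)\preceq MI,\qquad M^{-1}I\preceq\Sigma\preceq MI,\qquad \int_{|\theta|>\Omega}\operatorname{tr}F\le\tau(\Omega)\quad(\Omega\ge1).$$

Thus $\mathcal F(0)$ is the band-limited class.

### Loss Function

As in [1], the benchmark $\beta^*=\Sigma_{xx}^{-1}\Sigma_{xy}$ minimises $E|x(v)^\top\beta-y(v)|^2$. The excess risk is

$$\mathcal E(\beta)=(\beta-\beta^*)^\top\Sigma_{xx}(\beta-\beta^*).$$

We do not assume that the residual is independent of the features at other locations.

### 3.1 Aggregation over Large Cells

For $p\ge2$, an **$L$-map** is a tiling of $\mathbb R^p$ by closed convex cells, each containing a ball of diameter $L$ and having diameter at most $\kappa L$. For $p=1$, it is a tiling by bounded intervals of length at least $L$.

As in [1, Theorem 2], data may come from independent copies of the field, called sources. A **design** assigns to each source and each variable an $L$-map and a set of its cells, using at most $n$ cells per variable in total. It may be random but is independent of the fields. The learner sees the design and the averages over the selected cells. The minimax risk is

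$$\mathcal R_p(n,L,\tau)=\inf_{\text{design}}\ \inf_{\widehat\beta}\ \sup_{\mathcal F(\tau)}E\,\mathcal E(\widehat\beta).$$

We fix $\kappa\ge64\sqrt p$ and $M\ge M_0(p)$, and assume $L\ge L_0(p,\kappa)$, for sufficiently large $M_0$ and $L_0\ge4$. Unless indicated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $p,d,M,\kappa$.

## 4 Parameter Estimation from Large Cells

### 4.1 What Large Cells Reveal

We first describe the mechanism informally. For rapidly decaying correlations, the covariance of two cell totals has a volume term of order $L^p$ and a boundary term of order $L^{p-1}$. These terms do not determine $\Sigma$. In time, everything else must be extrapolated from lags of length at least $L$.

In the plane, two large rectangles can have opposite corners $a$ and $b$ arbitrarily close together, without forcing any cell to be small. The segment $[a,b]$ is then a short edge between two other large convex cells. Differentiating the covariance of the two totals in $a_1,a_2,b_1,b_2$ gives $R(b-a)$.

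In $\mathbb R^p$ these corners become faces of codimension two. They contribute a signal of order $L^{p-2}$, while a product of two totals fluctuates by $L^p$. This suggests a cost of $L^4$.

### 4.2 Estimation Algorithm and Optimal Rate in Space

Let $\mathcal C\subset\mathbb R^2$ be the cone of polar angles $[\pi/6,\pi/3]$. Section III of the supplement constructs a smooth kernel $W$, supported where $(u_1,u_2)\in\mathcal C\setminus\{0\}$. The Fourier transform of its rotational average equals 1 on the unit ball.

Fix a smooth $\zeta\ge0$, supported in $[-1,1]^p$, with $\sum_{j\in\mathbb Z^p}\zeta(\cdot-j)=1$. In particular $\int\zeta=1$. Define

$$\Phi_j(a,b)=W(b-a)\,L^{-p}\zeta(a/L)\,\zeta(b/L-j),$$

$$\Psi_j=(-1)^p\,\partial_{a_1}\cdots\partial_{a_p}\partial_{b_1}\cdots\partial_{b_p}\Phi_j,\qquad \Lambda=\sum_j\|\Psi_j\|_{L^1}.$$

> **Algorithm 1: Estimation from opposite corners**
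>
> 1. For each of $\lfloor n/2\rfloor$ sources, independently draw $(j,a,b)$ with density $|\Psi_j(a,b)|/\Lambda$ and a uniform rotation $O$.
> 2. Put $A=\prod_i[-2L,a_i]$ and $B=\prod_i[b_i,(j_i+2)L]$. Observe all variables on $OA$ and $OB$.
> 3. Average $\Lambda\operatorname{sgn}(\Psi_j(a,b))\,Z(OA)Z(OB)^\top$ over the sources to obtain $\widehat\Sigma$.
> 4. Let $S$ be the Frobenius projection of $\widehat\Sigma$ onto $\{S=S^\top:M^{-1}I\preceq S\preceq MI\}$. Return $\widehat\beta=S_{xx}^{-1}S_{xy}$.

To work at bandwidth $\Omega\ge1$, apply the algorithm to $z(\cdot/\Omega)$ with cell size $\Omega L$.

**Theorem 1.** *For $p\ge2$, $n\ge1$ and every non-increasing $\tau$,*

$$\mathcal R_p(n,L,\tau)\asymp\min\left\{1,\ \inf_{\Omega\ge1}\left[\frac{L^4\,\Omega^{2p+4}}{n}+\tau(\Omega)^2\right]\right\}.$$

*The upper bound uses the same cells for all variables. The lower bound holds even if the target and all but one feature are observed without aggregation.*

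For $n\ge2L^4$, optimising over $\Omega$ gives the following rates. In the last row the constants also depend on $s>0$.

| Spectral tail | Minimax excess risk |
|---|---|
| Band-limited, $\tau=0$ | $L^4/n$ |
| Sub-Gaussian, $\tau(\Omega)=e^{-\Omega^2}$ | $(L^4/n)\log^{p+2}(n/L^4)$ |
| Polynomial, $\tau(\Omega)=\Omega^{-s}$ | $(L^4/n)^{s/(s+p+2)}$ |

The second row is the type of decay assumed in [1, Theorem 2]. That bound contains an aliasing term which does not decrease with the sample size. With designed spatial cells, the risk tends to zero at every fixed cell size.

### 4.3 Optimal Rate in Time

**Theorem 2.** *Let $p=1$ and $\tau=0$.*

*(a) For all $n\ge1$,*

$$c\min\left\{L^{-6},\frac{e^{2L}}{L^2n}\right\}\le\mathcal R_1(n,L,0)\le C\,\frac{e^{2L}}{L^2n}.$$

*In particular, $\mathcal R_1(n,L,0)\asymp e^{2L}/(L^2n)$ for $n\ge L^4e^{2L}$.*

*(b) If $4/L\le\varepsilon\le1$ and $n\le e^{(2-\varepsilon)L}$, then $\mathcal R_1(n,L,0)\ge c\varepsilon^6$.*

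The upper bound uses one window per source. Put $t_k=\sqrt{L^2+\pi^2k^2}$ and draw $k\in\mathbb Z$ with probability $L\tanh(L)/t_k^2$. Observe the average $\bar z$ over a window of length $t_k$ and form

$$(-1)^k\cosh(L)\,\bar z\bar z^\top.\tag{2}$$

Average these matrices over $n$ sources and apply step 4 of Algorithm 1.

The hard instances for both theorems have smooth, compactly supported spectral densities. Their covariances are therefore Schwartz functions, as assumed in [1].

## 5 Discussion and Extensions

### 5.1 A Single Source and a Single Map

The spatial construction does not depend on having many sources or on publishing only selected cells.

**Theorem 3.** *Let $p\ge2$, $\Omega\ge1$ and $n\ge C$. There are a random $L$-map, common to all variables, and a cube meeting at most $n$ of its cells, with the following property. From the averages of one source over those cells, an estimator achieves*

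$$\sup_{\mathcal F(\tau)}E\,\mathcal E(\widehat\beta)\le C\left[\frac{L^4\Omega^{2p+4}}n+\tau(\Omega)^2\right]+C_k(\Omega L)^{-k}\qquad\text{for every }k>0.$$

This attains the rate of Theorem 1 for polynomial tails. It also does so for band-limited fields whenever $n$ is at most a fixed power of $L$.

### 5.2 Rectangular Grids

A rectangular grid is a product of $p$ partitions of the line, in any orthonormal frame. Its spacings may be unequal.

**Proposition 4.** *Let $p\ge1$ and $\tau(\Omega)=\Omega^{-s}$ with $s>0$. If every map in a design is a rectangular grid, then every estimator has worst-case excess risk at least $c_s>0$, for all $n$. In particular, $\mathcal R_1(n,L,\tau)\ge c_s$.*

Random spacings and rotations are therefore insufficient. The way the cells meet also has to change.

### 5.3 Scope

The upper bounds require control of the boundaries and say nothing about a given administrative map. The lower bounds concern the best linear predictor. Under the stronger assumption that the residual is independent of the whole feature field, regression on common cell averages is unbiased, and our lower bounds do not apply. We have not optimised the dependence on $d$.

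## 6 Conclusion

For band-limited Gaussian signals, designed aggregation removes the Nyquist condition of [1] in every dimension. At large sample sizes, the optimal risk is inflated by a factor of order $e^{2L}/L^2$ in time and $L^4$ in space. The difference is geometric: in space, two cells can come arbitrarily close without touching while every cell stays large and convex.

---

# Supplement

## I Two Reductions

The projection in step 4 of Algorithm 1 is onto a compact convex set containing $\Sigma$. On that set, $S\mapsto S_{xx}^{-1}S_{xy}$ is bounded and Lipschitz. Hence

$$\mathcal E(\widehat\beta)\le C\min\{1,\|\widehat\Sigma-\Sigma\|^2\}.\tag{3}$$

For the lower bounds, let $V_p$ be the volume of the unit ball. Fix a smooth radial function $0\le f_0\le1$, supported in that ball and equal to 1 on $|\theta|\le1/2$. For a function $\eta$, write

$$D_{AB}(\eta)=\int_A\int_B\eta(u-v)\,dv\,du .$$

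**Lemma 5.** *Let $f_1,f_2$ be even scalar spectral densities satisfying*

$$0\le f_i\le2,\qquad f_i\ge\tfrac12\ \text{ on }|\theta|\le\tfrac12,\qquad\int f_i\le2V_p,\qquad\int_{|\theta|>\Omega}f_i\le\tau(\Omega)\quad(\Omega\ge1).$$

*Let $\eta$ be the difference of their covariance functions. Suppose that $\sum_B|D_{AB}(\eta)|\le\gamma L^p$ for every cell $A$ of every map that a design can use, the sum being over the cells of that map. If $n\gamma^2$ is below a sufficiently small constant, then every estimator has worst-case excess risk at least $c\,\eta(0)^2$ under that design.*

*Proof.* Let $y,x_2,\dots,x_d$ be independent fields with spectral density $f_0$. Under hypothesis $i$, put $x_1=y+w$, where $w$ is independent of them and has density $f_i$. The numbers $\sigma_i=\int f_i$, for $i=0,1,2$, lie in $[2^{-p-1}V_p,2V_p]$. Both models therefore belong to $\mathcal F(\tau)$ when $M\ge M_0(p)$.

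The optimal parameter is $\sigma_0(\sigma_0+\sigma_i)^{-1}e_1$. The two parameters thus differ by at least $c|\sigma_1-\sigma_2|=c|\eta(0)|$.

Condition on the design, and reveal $y,x_2,\dots,x_d$ completely. These have the same law under both hypotheses. The remaining data are at most $n$ cell totals of $w$. Call their covariance matrix $S_i$. It is block diagonal over the sources.

We claim that $S_i\succeq cL^pI$. Let $h=\sum_Aa_A1_A$ be a finite combination of cells of one map. Every cell has surface area at most $CL^{p-1}$, so for any shift $s$,

$$\|h-h(\cdot+s)\|_2^2\le2\sum_Aa_A^2\operatorname{vol}\big(A\triangle(A-s)\big)\le C|s|L^{p-1}|a|^2 .$$

Averaging over a standard Gaussian $s$ gives

$$\int(1-e^{-|\theta|^2/2})|\widehat h|^2\le CL^{p-1}|a|^2 .$$

Hence $\int_{|\theta|>1/2}|\widehat h|^2\le CL^{p-1}|a|^2$. On the other hand, $\int|\widehat h|^2\ge cL^p|a|^2$. For $L\ge L_0$ we obtain $\int|\widehat h|^2f_i\ge cL^p|a|^2$, as claimed.

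Put $D=S_1-S_2$. The hypothesis gives $\|D\|^2\le n\gamma^2L^{2p}$. The sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}(S_1^{-1}DS_2^{-1}D)\le CL^{-2p}\|D\|^2\le Cn\gamma^2 .$$

Average over the design and apply Le Cam's method. ∎

## II The Lower Bound in Theorem 1

**Lemma 6.** *Let $p\ge2$ and $L\ge1$. Let $\psi$ be a Schwartz function whose integral over every hyperplane through the origin is zero. Every cell $A$ of every $L$-map satisfies*

$$\sum_B|D_{AB}(-\Delta\psi)|\le C_\psi L^{p-2}.$$

*Proof.* Let $n_A,n_B$ denote outward normals. Two applications of the divergence theorem give

$$D_{AB}(-\Delta\psi)=\int_{\partial A}\int_{\partial B}\psi(u-v)\langle n_A(u),n_B(v)\rangle\,dv\,du.\tag{4}$$

By comparison of volumes, a ball of radius $\kappa L$ meets at most $C$ cells. Convexity then has two consequences.

- The total area of cell boundaries in any unit ball is at most $C$.
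- Up to a null set, $\partial A$ is a union of at most $C$ convex sets $G=A\cap A'$ of dimension $p-1$. Each lies in a hyperplane separating $A$ from a neighbour $A'$.

For $u\in G$, let $\delta(u)$ be the distance to the relative boundary of $G$. Since $G$ is convex with diameter at most $\kappa L$, its relative perimeter is at most $CL^{p-2}$. Consequently,

$$\operatorname{area}\{u\in G:\delta(u)\le t\}\le CtL^{p-2}.\tag{5}$$

Fix $u$ in the relative interior of $G$, and put $r=\delta(u)/(6\kappa)\le L/6$. We show that $A$ and $A'$ fill the two halves of the ball of radius $r$ about $u$.

Take coordinates with $u=0$, $G\subset\mathbb R^{p-1}\times\{0\}$ and $A$ in the upper half-space. The centre $(w_0,t_0)$ of a ball of diameter $L$ in $A$ has $t_0\ge L/2$ and $|w_0|\le\kappa L$. Let $|w|\le r$ and $0\le t\le r$, and put $\lambda=t/t_0\le1/3$. Then

$$(w,t)=\lambda(w_0,t_0)+(1-\lambda)(w',0),\qquad |w'|\le\tfrac32(r+2\kappa r)<\delta(u).$$

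So $(w',0)\in G$, and $(w,t)\in A$ by convexity. The same argument applies to $A'$.

Inside the open ball, the only cell boundaries are therefore two copies of a flat disc centred at $u$, each with constant normal. The integral of $\psi(u-\cdot)$ over the whole hyperplane vanishes, so its integral over the disc is $O((1+r)^{-2})$. All boundaries outside the ball together contribute $O((1+r)^{-2})$, by the decay of $\psi$ and the area bound in unit balls. Hence

$$\sum_B\Big|\int_{\partial B}\psi(u-v)n_B(v)\,dv\Big|\le C_\psi(1+\delta(u))^{-2}.$$

By (5), the right side has integral at most $C_\psi L^{p-2}$ over $G$. Summing over the sets $G$ in (4) proves the lemma. ∎

**The two hypotheses.** Take a non-zero smooth function $0\le g\le1$ supported in $[1/2,1]$, and set

$$g_1(\theta)=g(|\theta|),\qquad g_2(\theta)=\tfrac12g(2|\theta|),\qquad\psi(u)=\int e^{i\langle\theta,u\rangle}\frac{g_1(\theta)-g_2(\theta)}{|\theta|^2}\,d\theta .$$

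The function $\psi$ is Schwartz. By Fourier inversion, its integral over any hyperplane through the origin is a constant multiple of

$$\int_0^\infty\frac{g(r)-\frac12g(2r)}{r^2}\,dr=0 .$$

Also, $\eta_0=-\Delta\psi$ satisfies $\eta_0(0)=(1-2^{-p-1})\int g_1>0$.

For $\Omega\ge1$ and $0<\alpha\le1$, put

$$f_i(\theta)=f_0(\theta)+\alpha\,\Omega^{-p}g_i(\theta/\Omega).$$

These densities satisfy the conditions of Lemma 5 if $\Omega=1$, or if $\alpha V_p\le\tau(\Omega)$. Their covariances differ by $\eta(u)=\alpha\eta_0(\Omega u)$. Dilating a map by $\Omega$ and applying Lemma 6 gives

$$\sum_B|D_{AB}(\eta)|\le C\alpha\,\Omega^{-2p}(\Omega L)^{p-2}.$$

We may thus take $\gamma=C\alpha\,\Omega^{-p-2}L^{-2}$. Write $\varphi(\Omega)=L^4\Omega^{2p+4}/n$, so that $n\gamma^2=C\alpha^2/\varphi(\Omega)$. Choosing $\alpha$ as large as Lemma 5 permits yields

$$\mathcal R_p\ge c\min\{1,\varphi(1)\},\qquad\mathcal R_p\ge c\min\{1,\varphi(\Omega),\tau(\Omega)^2\}.\tag{6}$$

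Let $\Omega_*=\inf\{\Omega\ge1:\varphi(\Omega)\ge\tau(\Omega)^2\}$, which is finite. Letting $\Omega\downarrow\Omega_*$ shows that $\inf(\varphi+\tau^2)\le2\varphi(\Omega_*)$. If $\Omega_*=1$, use the first bound in (6). Otherwise let $\Omega\uparrow\Omega_*$ in the second. In both cases $\mathcal R_p\ge c\min\{1,\varphi(\Omega_*)\}$, as required. ∎

## III The Upper Bound in Theorem 1

We first work at bandwidth 1, keeping track of the dependence on $\|F\|_\infty$.

**Step 1: a reproducing kernel that vanishes near the origin.** Let $K_0$ be a real radial Schwartz function with $\widehat K_0=1$ on the unit ball. Let $0\le\chi\le1$ be smooth, radial and equal to 1 near the origin. Choose its support to be a ball so small that $\|K_0\|_\infty\operatorname{vol}(\operatorname{supp}\chi)<1$.

The map $h\mapsto\chi\,(K_0+K_0*h)$ is a contraction, in the supremum norm, on continuous radial functions supported in that ball. Its fixed point $h$ is smooth. Put

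$$K=K_0+K_0*h-h=(1-\chi)(K_0+K_0*h).$$

Then $K$ is radial, Schwartz and zero near the origin. Moreover, $\widehat K=\widehat K_0+(\widehat K_0-1)\widehat h$ equals 1 on the unit ball. Since $\int KR=\int\widehat KF$,

$$\Big\|\int KR-\Sigma\Big\|\le C\int_{|\theta|>1}\operatorname{tr}F.\tag{7}$$

**Step 2: reduction to two coordinates.** We construct a smooth function $m$ on $\mathbb R^2$ with three properties:

- it is supported in $\mathcal C\setminus\{0\}$;
- it and all its derivatives are bounded and integrable;
- the rotational average of $u\mapsto m(u_1,u_2)$ in $\mathbb R^p$ is $K$.

Write $K(u)=k(|u|^2)$. If $p=2$, put $\mu=k$.

If $p\ge3$, put $\nu=(p-2)/2$. For $u$ uniform on the sphere $|u|^2=\sigma$, the ratio $(u_1^2+u_2^2)/\sigma$ has the $\mathrm{Beta}(1,\nu)$ law. The spherical mean of $\mu(u_1^2+u_2^2)$ is therefore

$$\Gamma(\nu+1)\sigma^{-\nu}I^\nu\mu(\sigma),\qquad I^\nu\mu(\sigma)=\frac1{\Gamma(\nu)}\int_0^\sigma\mu(s)(\sigma-s)^{\nu-1}ds .$$

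Let $q(\sigma)=\sigma^\nu k(\sigma)/\Gamma(\nu+1)$, extended by zero to $\sigma\le0$. This is a Schwartz function that vanishes near zero. Define

$$\mu=q^{(\nu)}\quad(p\text{ even}),\qquad\mu=(I^{1/2}q)^{(\nu+1/2)}\quad(p\text{ odd}).$$

In both cases $\mu$ is smooth, vanishes near zero and satisfies $I^\nu\mu=q$. Also,

$$|\mu^{(l)}(\sigma)|\le C_l(1+\sigma)^{-p/2-l}\qquad(l\ge0).$$

This is immediate for even $p$. For odd $p$, split the convolution $I^{1/2}q$ smoothly near $s=\sigma/2$. Put the derivatives on $(\sigma-s)^{-1/2}$ in the lower part and on the rapidly decaying factor in the upper part. This gives $(I^{1/2}q)^{(l)}=O(\sigma^{-1/2-l})$, and the bound follows.

Let $\xi$ be a smooth function on the circle, with mean 1 and support in $\mathcal C$. Set $m(w)=\mu(|w|^2)\xi(w/|w|)$. Under the uniform law on a sphere, the angle of $(u_1,u_2)$ is uniform and independent of its length, so the rotational average is $K$. For $p=2$, $m$ is Schwartz. For $p\ge3$, $m$ and its derivatives are $O((1+|w|)^{-p})$, hence integrable on $\mathbb R^2$.

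**Step 3: the kernel $W$ and its cost.** Let $0\le T\le1$ be smooth and radial, equal to 1 on $|u|\le1$ and to 0 on $|u|\ge2$. Let $\tilde\xi$ be smooth on the unit sphere of $\mathbb R^p$, with mean 1 and supported where $(u_1,u_2)$ lies in the interior of $\mathcal C$. Define $W=W_1+W_2$ by

$$W_1(u)=m(u_1,u_2)\,T(u/L),\qquad W_2(u)=K(u)\,(1-T(u/L))\,\tilde\xi(u/|u|).$$

Since $T$ is radial, the rotational average of $W$ is exactly $K$. We claim that

$$\Lambda\le CL^{2-p}.\tag{8}$$

The term $W_1$ contributes for at most $C$ indices $j$. Each of the $2(p-2)$ derivatives in coordinates $3,\dots,p$ falls on a cutoff and gives a factor $L^{-1}$. The other four derivatives give a combination, with bounded coefficients, of derivatives of $m$ of order at most four.

Integration over $(b_1,b_2)$ then costs a constant. Integration over the other coordinates of $b$ costs $CL^{p-2}$, and integration over $a$ costs $CL^p$. Including the normalisation $L^{-p}$, the contribution is at most

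$$CL^{-p}\,L^{-2(p-2)}\,L^{p-2}\,L^p=CL^{2-p}.$$

The term $W_2$ is supported in $|u|\ge L$, and $K$ is Schwartz. Thus $W_2$ and its derivatives up to order $2p$ have $L^1$ norm at most $CL^{2-p}$. The cutoffs $\zeta(b/L-j)$ have bounded overlap, and integration over $a$ cancels the factor $L^{-p}$. This proves (8).

**Step 4: the two boxes belong to an $L$-map.** All sides of $A$ and $B$ lie in $[L,3L]$. Project the boxes onto the first two coordinates. The gaps $b_1-a_1$ and $b_2-a_2$ are positive, and their ratio lies in $[1/\sqrt3,\sqrt3]$.

If both gaps are at least $L$, divide each into intervals with lengths in $[L,2L]$. The two projected boxes are then cells of a rectangular grid.

Otherwise both gaps are below $2L$, and the bounding rectangle of the projected boxes has sides at most $8L$. The segment from $(a_1,a_2)$ to $(b_1,b_2)$ divides the rest of this rectangle into two pentagons. Each is a rectangle with one corner cut off, so it is convex. Each contains the product of a side of $A$ and a side of $B$, and hence a square of side $L$. Tile the plane by translates of the divided rectangle.

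For $p\ge3$, multiply each planar cell by a grid of boxes in $\mathbb R^{p-2}$ with sides in $[L,3L]$. Choose this grid separately for each planar cell, so that $A$ and $B$ both appear. All diameters are at most $8\sqrt p\,L$. The result is an $L$-map, and so is its image under $O$.

**Step 5: mean and variance.** Integrating once in each coordinate, and using the support of $\Phi_j$, gives

$$\iint\Psi_j(a,b)\,1_A(u)\,1_B(v)\,da\,db=\Phi_j(u,v).$$

Since $\Lambda<\infty$, $R$ is bounded and the boxes have bounded volume, Fubini's theorem yields

$$E\widehat\Sigma=E_O\sum_j\iint\Phi_j(u,v)R(O(v-u))\,du\,dv=E_O\int W(u)R(Ou)\,du=\int KR .$$

By (1), (8), Cauchy–Schwarz and the Gaussian fourth moment formula, the matrix contributed by one source has mean squared norm at most

$$C\Lambda^2\|F\|_\infty^2L^{2p}\le C\|F\|_\infty^2L^4.\tag{9}$$

For $n\ge2$, independence of the sources and (7) give

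$$E\|\widehat\Sigma-\Sigma\|^2\le C\frac{\|F\|_\infty^2L^4}{n}+C\Big(\int_{|\theta|>1}\operatorname{tr}F\Big)^2.\tag{10}$$

**Step 6: rescaling.** The field $z(\cdot/\Omega)$ has the same $\Sigma$ and has spectral density $\Omega^pF(\Omega\theta)$. Its power outside the unit ball is at most $\tau(\Omega)$. An $\Omega L$-map for this field corresponds to an $L$-map for $z$. Thus (10) becomes

$$E\|\widehat\Sigma-\Sigma\|^2\le C\big[L^4\Omega^{2p+4}/n+\tau(\Omega)^2\big].$$

Apply (3) and optimise over $\Omega$. For $n=1$, the estimator $\widehat\beta=0$ suffices. ∎

## IV Proof of Theorem 2

**Lower bounds.** Let $1/L\le\delta\le1/4$ and $\lambda=1-2\delta$. The function

$$Q(t)=\frac{\cos\big(\lambda\sqrt{t^2-L^2}\big)}{\cosh(\lambda L)}$$

is even and entire of exponential type $\lambda$. It satisfies $Q(0)=1$, $|Q|\le1$ on $\mathbb R$, and $|Q(t)|\le2e^{-\lambda L}$ for real $|t|\ge L$.

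Fix a real even Schwartz function $q_0$ with Fourier support in $[-1,1]$ and $q_0(0)=1$. Put

$$q(t)=-\tfrac12t^2q_0(t),\qquad\psi(t)=\alpha\,q(\delta t)Q(t),\qquad\eta=-\psi''.$$

Then $\psi(0)=0$ and $\eta(0)=\alpha\delta^2$. Bernstein's inequality bounds every derivative of $Q$ on $\mathbb R$, so $\psi$ is Schwartz. By the Paley–Wiener theorem, its Fourier support lies in $J=[-1+\delta,1-\delta]$.

The function $\rho=\theta^2\widehat\psi/(2\pi)$ satisfies $|\rho|\le\|\psi\|_1\le C\alpha/\delta$. Choose $f_0$ equal to 1 on $J$. For $\alpha\le c\delta$, the densities $f_1=f_0+\rho$ and $f_2=f_0$ satisfy the conditions of Lemma 5 with $\tau=0$. Their covariances differ by $\eta$.

For intervals $A,B$, the number $D_{AB}(\eta)$ is a signed sum of four values of $\psi$ at differences of endpoints. Coincident endpoints contribute zero. The $k$th endpoint on either side of a given endpoint is at distance at least $kL$. Since $|q(t)|\le Ct^{-2}$ and $\delta L\ge1$,

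$$\sum_B|D_{AB}(\eta)|\le C\alpha e^{-\lambda L}\sum_{k\ge1}(\delta Lk)^{-2}\le C\alpha e^{-\lambda L}.$$

Apply Lemma 5 with $\gamma=C\alpha e^{-\lambda L}/L$ and $\alpha^2=c\min\{\delta^2,L^2e^{2\lambda L}/n\}$. It gives

$$\mathcal R_1(n,L,0)\ge c\min\left\{\delta^6,\ \frac{\delta^4L^2e^{(2-4\delta)L}}n\right\}.$$

Taking $\delta=1/L$ proves the lower bound in (a). Taking $\delta=\varepsilon/4$ proves (b).

**Upper bound.** Averaging over a window of length $t$ has transfer function $U_t(\theta)=\sin(\theta t/2)/(\theta t/2)$. Fix $|\theta|\le1$ and define the entire function

$$H(s)=U_t(\theta)^2=\int_{-1}^1(1-|r|)\cos(\theta tr)\,dr,\qquad t^2=L^2+s^2 .$$

Since $|t-s||t+s|=L^2$, the number $t$ is within $L$ of $s$ or of $-s$. Hence $|H(s)|\le e^{L+|\operatorname{Im}s|}$. Also $H(\pm iL)=1$.

Integrate $H(s)/((s^2+L^2)\sin s)$ around the centred square of half-side $(N+\frac12)\pi$, for a positive integer $N$. On this contour $|\sin s|\ge ce^{|\operatorname{Im}s|}$, so the integral tends to zero as $N\to\infty$. The residues at $\pm iL$ both equal $-1/(2L\sinh L)$. The residue at $k\pi$ is $(-1)^kH(k\pi)/t_k^2$. Therefore

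$$L\sinh L\sum_{k\in\mathbb Z}\frac{(-1)^k}{t_k^2}U_{t_k}(\theta)^2=1\qquad(|\theta|\le1).\tag{11}$$

The probabilities in Section 4.3 sum to one, because $\sum_kt_k^{-2}=\coth(L)/L$. Given $k$, we have $E[\bar z\bar z^\top]=\int U_{t_k}^2F$. By (11), the matrix (2) is thus unbiased for $\Sigma$ on $\mathcal F(0)$.

By (1), each coordinate of $\bar z$ has conditional variance at most $C/t_k\le C/L$. The mean squared norm of (2) is therefore at most $Ce^{2L}/L^2$. Average over $n$ sources and apply (3). ∎

## V Proof of Theorem 3

By Step 6 of Section III, it suffices to treat bandwidth 1 while tracking $\|F\|_\infty$. Use $W_1$ in place of $W$. This changes $E\widehat\Sigma$ by at most $C\|\Sigma\|\int_{|u|\ge L}|K|\le C_kL^{-k}$.

**The map.** The boxes $A$ and $B$ now lie in $[-3L,6L]^p$. Put $\ell=16L$ and $Q_0=[-\ell/2,\ell/2]^p$. In Step 4, extend the sides of the planar bounding rectangle across $[-8L,8L]^2$, instead of repeating that rectangle. In each remaining coordinate, cut the column above the projection of $A$ at the two ends of $A$, and do likewise for $B$. This tiles $Q_0$ by admissible cells that include $A$ and $B$.

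Draw $N$ independent such tilings and rotations $O_i$. Choose centres $c_1,\dots,c_N$ on a cubic lattice of spacing $10\sqrt p\,\ell$, inside a cube of volume at most $CNL^p$. Start with the points $c_i$ and $c_i\pm\ell O_ie_r$, for $1\le r\le p$. Add a maximal set of points outside the open balls of radius $2\sqrt p\,\ell$ about the $c_i$, keeping all mutual distances at least $\ell$.

Every point of $\mathbb R^p$ is within $2\sqrt p\,\ell$ of the resulting set. Its Voronoi cells are therefore convex, contain balls of diameter $\ell$, and have diameter at most $64\sqrt p\,L$. The cell of $c_i$ is exactly $c_i+O_iQ_0$. Indeed, its $2p$ neighbours cut out this cube, and all other points are too far away to cut it further.

Subdivide each such cube by its drawn tiling. We obtain an $L$-map in which all $N$ pairs of boxes lie in a cube meeting at most $CN$ cells. Choose $N\asymp n$ with $CN\le n$.

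**The estimator.** Average the $N$ matrices of Algorithm 1, one from each pair of boxes. By stationarity, each has the same mean as before. Given the field, they are independent. By (9), the expected conditional variance of their average is at most $C\|F\|_\infty^2L^4/N$.

Let $\bar\Phi$ be the average of $W_1(v-u)L^{-p}\zeta(u/L)$ over simultaneous rotations of $u$ and $v$. The conditional mean of the estimator is

$$\iint P(u,v)z(u)z(v)^\top du\,dv,\qquad P(u,v)=\frac1N\sum_i\bar\Phi(u-c_i,v-c_i).$$

The summands have disjoint supports, and $\|W_1\|_2^2\le CL^{p-2}$. Hence

$$\|P\|_2^2\le CN^{-1}L^{-p}\|W_1\|_2^2\le C/N .$$

The covariance operator of $z$ on $L^2$ has norm at most $(2\pi)^p\|F\|_\infty$. By the Gaussian fourth moment formula, each entry of the conditional mean has variance at most $C\|F\|_\infty^2\|P\|_2^2$. Thus (10) holds with an additional term $C_kL^{-k}$. Rescale and apply (3). ∎

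## VI Proof of Proposition 4

Choose a smooth radial function $\eta$, supported in the unit ball, with

$$\eta(0)=1,\qquad\int\eta(u)|u|^k\,du=0\quad(k=0,\dots,p).$$

Such a function exists because the powers $|u|^k$ are linearly independent on any annulus. The moments of a bump at the origin can therefore be cancelled by a function supported on an annulus.

Let $A,B$ be cells of a rectangular grid with spacings at least $L\ge1$. The function $\operatorname{vol}(A\cap(B+u))$ is a product of $p$ interval overlaps. In the frame of the grid, the $i$th factor is affine in $u_i$ on $[-1,0]$ and on $[0,1]$. Along each ray from the origin, the product is thus a polynomial of degree at most $p$ in $|u|$, for $|u|\le1$. Integrating in polar coordinates gives

$$D_{AB}(\eta)=\int\eta(u)\operatorname{vol}(A\cap(B+u))\,du=0 .$$

Let $\rho_+$ and $\rho_-$ be the positive and negative parts of the real Schwartz function $(2\pi)^{-p}\widehat\eta$. For sufficiently small $\alpha=\alpha(s,p)>0$, the densities $f_0+\alpha\rho_+$ and $f_0+\alpha\rho_-$ satisfy the conditions of Lemma 5 with $\tau(\Omega)=\Omega^{-s}$. Their covariances differ by $\alpha\eta$. The lemma applies with $\gamma=0$ and gives excess risk at least $c\alpha^2$ for every $n$. When $p=1$, every map is a rectangular grid. ∎
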